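# Grafting with Unknown Noise Directions: The Partial-Derivative Complexity of Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Grafting gradient descent (GGD) assembles a search direction from partial derivatives of different samples, which it selects by their loss values. For strongly convex problems in dimension $d$, its guarantee is $\mathcal O(d/\epsilon)$ partial derivatives. We ask how far this can be lowered when bounds on the eigenvalues of the noise covariance at the optimum are known, but its eigenvectors are not. The components are smooth, convex and independently sampled, and only queries are charged.

For methods that query only partial derivatives, we determine the minimax complexity at small $\epsilon$ for every spectrum and every moment order $p\in[2,\infty]$ of the noise. The bounds match up to constants and an additive term logarithmic in $1/\epsilon$. For eigenvalues $j^{-a}$ with $a>2$ and the other parameters fixed, the complexity is
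$$\Theta\left(\frac1\epsilon+\frac d{\epsilon^{\alpha}}\right),\qquad \alpha=\frac{ap-2}{2ap-2a-p}.$$
Finite variance alone thus permits no improvement on $d/\epsilon$, and even bounded noise leaves $\alpha>1/2$.

Loss values break this barrier. For nonnegative losses with bounded optimal value, the resampling probabilities of GGD can be used to attain the bounded-noise rate without higher moments. Resampling by loss differences needs only $\mathcal O(\epsilon^{-1}\log(1/\epsilon)+d\epsilon^{-1/a})$ queries in total, which is optimal under finite variance up to the logarithm.

**Keywords:** stochastic optimization, grafting gradient, importance resampling, oracle complexity, lower bounds

## 1. Introduction

Many learning problems take the form
$$\min_{x\in\mathbb R^d}\ \{f(x)=\mathbb E f_i(x)\},$$
where $f_i$ is the loss of a random sample. Empirical risk minimization is the case of a uniform draw from a training set of size $n$. Stochastic gradient descent (SGD) iterates
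$$x^{k+1}=x^k-\gamma\nabla f_{i_k}(x^k),$$
and so reads all $d$ partial derivatives of each sample that it uses.

Feng and Zhou (2024) relax this pattern. Their GGD evaluates losses on a pool of samples, resamples according to these losses, and takes different coordinates from different samples. They measure complexity in partial derivatives. For $L$-smooth, $\mu$-strongly convex, nonnegative components and a fixed mini-batch size, their Corollary 7 gives $\mathbb E\|x-x^*\|^2\le\epsilon$ at a cost with noise term $\mathcal O(dLf(x^*)/(\mu^2\epsilon))$. We study when the product $d\cdot\epsilon^{-1}$ is necessary. Throughout, $\Sigma$ is the covariance of $\nabla f_i(x^*)$.

### 1.1 Approaches That Read Whole Gradients

**SGD and variance reduction.** Guarantees that do not depend on $n$ require about $\operatorname{tr}\Sigma/(\mu^2\epsilon)$ gradients, up to logarithms and lower-order terms (Needell et al., 2014; Frostig et al., 2015; Gower et al., 2019). The order $1/\epsilon$ is unavoidable (see Agarwal et al., 2012). When every gradient costs $d$ queries, the product $d/\epsilon$ remains even for noise of rank one.

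**Selecting samples.** Importance sampling (Zhao and Zhang, 2015) and determinantal mini-batches (Bardenet et al., 2021) improve the choice of samples. They still read each selected gradient in full.

### 1.2 Approaches That Read Parts of Gradients

**Allocation among coordinates.** Estimating each coordinate of a mean separately, with the best allocation, takes $(\sum_j\Sigma_{jj}^{1/2})^2/v$ observations for squared error $v$. This allocation can be learned (Aznag et al., 2025), but it saves nothing when the diagonal of $\Sigma$ is constant.

**Correlated groups.** Multilevel best linear unbiased estimators exploit correlation by observing groups of outputs on a common sample (Schaden and Ullmann, 2020; Croci et al., 2023). They need a covariance matrix, usually estimated from a pilot sample. We know of no minimax determination there of how the cost of the unknown covariance depends on dimension and accuracy.

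**Function values.** Duchi et al. (2015) obtain optimal worst-case rates from pairs of loss values. Their bounds do not use spectral decay of the noise.

### 1.3 Our Contributions

We assume known bounds $\lambda_j$ on the eigenvalues of $\Sigma$, and a bound $G\ge(\sum_j\lambda_j)^{1/2}$ on the $L^p$ norm of the noise. The lower bounds also require a small $\epsilon$ and an initial distance bound of at least $(\sum_j\lambda_j)^{1/2}/\mu$.

- For methods that query only partial derivatives, we identify the factor multiplying $d$ as the solution of one scalar equation. The lower bound covers all adaptive randomized methods, including those that revisit samples.
- We match it with a grafting method, up to constants and an additive term of order $d(L/\mu)$ times a logarithm.
- We show that loss-proportional resampling, applied to nonnegative losses, beats this lower bound by a polynomial factor when the spectrum decays and the noise is heavy-tailed.
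- We show that resampling by loss differences does better still, and prove a lower bound against arbitrary use of loss values.

| Queries | Further assumption | Total number of queries |
|---|---|---|
| GGD (Feng and Zhou, 2024) | nonnegative, strongly convex losses | $\mathcal O(d/\epsilon)$ |
| Partial derivatives | $p$-th moment | $\Theta(\epsilon^{-1}+d\epsilon^{-(ap-2)/(2ap-2a-p)})$ |
| Also one loss per sample | nonnegative losses | $\mathcal O(\epsilon^{-1}+d\epsilon^{-a/(2a-1)})$ |
| Also arbitrary losses | none ($p=2$) | $\Theta(\epsilon^{-1}+d\epsilon^{-1/a})$, up to a logarithm on the first term |

*Table 1: Complexity for $\lambda_j=j^{-a}$, $a>2$, with all parameters other than $d$ and $\epsilon$ fixed. The first and third rows also fix a bound on $f(x^*)$.*

Section 2 sets up the model and Section 3 describes the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses their limits. The proofs are in the appendices.

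## 2. Background and Problem Setup

Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\lambda_1>0$, and write
$$\sigma^2=\sum_j\lambda_j,\qquad \tau=\sum_j\sqrt{\lambda_j},\qquad \varphi(t)=\sum_j\min\{\lambda_j,t\},\qquad k(t)=\#\{j:\lambda_j>t\}.$$
Fix also $0<\mu\le L$, $D>0$ and $G\ge\sigma$, and let $\kappa=L/\mu$. All of these parameters are known to the algorithm. Unless stated otherwise, $c$, $C$ and the constants in $\mathcal O(\cdot)$ are absolute.

**Definition 1 (Problem class)** *For $p\in[2,\infty]$, the class $\mathcal P_p$ consists of the distributions of components with the following properties.*

1. *Each $f_i$ is convex with $L$-Lipschitz gradient.*
2. *The mean $f$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le D$.*
3. *For every $j$, the $j$-th largest eigenvalue of $\Sigma$ is at most $\lambda_j$.*
4. *The $L^p$ norm of $\|\nabla f_i(x^*)\|$ is at most $G$.*

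For $p=2$, the last condition follows from the third. The noise is constrained only at $x^*$.

**Definition 2 (Queries)** *An algorithm has access to independent components $f_1,f_2,\dots$ and learns about them only through queries. A partial-derivative query returns $\partial_jf_i(x)$, and a loss query returns $f_i(x)$. The choices of $i$, $j$, $x$ and the stopping time may be adaptive and random. The algorithm is $\epsilon$-accurate on a class if its output satisfies $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ on every member. Its cost is the largest expected number of queries over the class.*

This is the setting of guarantees that do not depend on $n$. It does not restrict methods whose cost grows with $n$, such as those that compute exact full gradients.

**Definition 3 (Critical pilot size)** *For $v,N>0$ let*
$$t_p(N)=\frac{G^2}{N}\left(\frac{G^2}{Nv}\right)^{2/(p-2)},$$
*with $t_\infty(N)=G^2/N$ and $t_2(N)=\infty$. Let $N_p(v)$ be the solution $N$ of*
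$$\varphi(t_p(N))=Nv.\tag{1}$$

The left side of (1) is positive, bounded, continuous and nonincreasing in $N$, so the solution exists and is unique. Informally, $t_p(N)$ is the variance that a direction can carry while remaining invisible in $N$ whole gradients.

## 3. Piloted Grafting Algorithm

A toy example shows where the cost arises. Let $f_i(x)=\frac12\|x-\theta-\zeta_iz\|^2$, where the $\zeta_i$ are random signs and $z$ is a unit vector. If $z$ is known, one whole gradient determines $\theta$ up to a multiple of $z$. One suitable coordinate from each of $1/\epsilon$ further samples then suffices, for a total of about $d+1/\epsilon$ queries.

Suppose instead that a fraction $10\sqrt\epsilon$ of the samples is displaced by one unit in a single unknown coordinate. The noise still has rank one, and it moves the minimizer too far to be ignored. Finding it through partial derivatives takes about $d/\sqrt\epsilon$ queries. A loss difference along a random direction, however, tests all coordinates of a sample at once.

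Our method first learns the main noise directions from a pilot sample and then reads subsets of coordinates. For the second step, let $P$ be positive definite. For nonempty $S\subseteq[d]$, let $M_S$ be the inverse of the principal submatrix $(P^2)_{SS}$, padded with zeros, and put
$$\omega_S=\frac2\pi\int_0^\infty\frac{z^{2(d-|S|)}\det (P^2)_{SS}}{\det(P^2+z^2I)}\,dz.$$
Given vectors $g_1,\dots,g_b$, draw independently for each $S$ a Poisson number of uniform indices $i$, with mean $\omega_S$. The *$P$-graft* is the sum of the vectors $PM_Sg_i$ over all these draws. Each term uses only the coordinates of $g_i$ in $S$.

**Lemma 4** *The $P$-graft has mean $b^{-1}\sum_ig_i$ and total variance $b^{-1}\sum_ig_i^\top P^{-1}g_i$. It reads $\operatorname{tr}P$ coordinates in expectation.*

The lemma follows by integrating a determinantal identity of Mutný et al. (2020). Our task is to find a good $P$ cheaply. Below, $\bar\chi$ denotes the pool average of scores $\chi_i$.

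> **Algorithm 1: Piloted grafting gradient**
>
> **Input:** a point $x$, a target $v>0$ and a number $N\ge1$.
>
> 1. Take a fresh pool of $b=\lceil\sigma^2/v+N\rceil$ components, with unread gradients $g_i=\nabla f_i(x)$. Put $t_r=4^{-r}\sigma^2$, and let $J\ge0$ be the least integer with $\varphi(t_J)\le Nv$.
> 2. Put $V_0=\{0\}$. If $J\ge1$, build subspaces $V_1\subseteq\dots\subseteq V_J$ by one of three options.
>    - **Option (a).** Put $\rho=Nt_p(N)$. A pilot vector is the projection of a uniformly drawn $g_i$ onto the centered ball of radius $\sqrt\rho$.
>    - **Option (b).** Put $\chi_i=f_i(x)$ and $\rho=2L\bar\chi$. A pilot vector is $(\bar\chi/\chi_i)^{1/2}g_i$, with $i$ drawn proportionally to $\chi_i$.
>    - In (a) and (b), read $K=\lceil\rho/t_J\rceil$ independent pilot vectors $y_l$. Let $V_r$ be spanned by the eigenvectors of $\hat A=K^{-1}\sum_ly_ly_l^\top$ with eigenvalue above $t_r$. If $K=0$, take $\hat A=0$.
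>    - **Option (c).** For $r=1,\dots,J$, draw five independent standard Gaussian vectors $w_l$ in $V_{r-1}^\perp$ and compute
>      $$\chi_i=v+\sum_{l=1}^5\left(\frac{f_i(x+h_lw_l)-f_i(x)}{h_l}\right)^2,\qquad h_l=\frac{2\sqrt v}{L\|w_l\|^2}.$$
>      Read $560\,k(t_r)$ gradients, drawn independently and proportionally to $\chi_i$. Let $V_r$ be spanned by them and $V_{r-1}$. If $V_{r-1}=\mathbb R^d$, simply keep this space.
> 3. For $1\le r\le J$, let $P$ act as $p_r=\tau\sqrt{t_{r-1}}/v$ times the identity on $V_r\cap V_{r-1}^\perp$. Let it act as $N$ times the identity on $V_J^\perp$.
> 4. Return the $P$-graft $\hat g$ of the pool.

Option (b) uses the resampling probabilities of GGD, but only to choose the pilot. We insert the estimator into the streaming form of SVRG (Johnson and Zhang, 2013; Frostig et al., 2015). Define
$$N(v)=\begin{cases}N_p(v)&\text{for option (a)},\\ N_\infty(v)&\text{for option (b)},\\ \sum_j\log_2(1+\lambda_j/v)&\text{for option (c)},\end{cases}$$
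and let $C_1$ be the constant of Theorem 5 below.

> **Algorithm 2: Piloted grafting descent**
>
> Set $\bar x_0=0$, $\gamma=1/(256L)$, $q=\lceil2^{14}\kappa\rceil$ and $T=\max\{0,\lceil\log_4(\kappa D^2/\epsilon)\rceil\}$.
>
> For $k=0,\dots,T-1$:
> 1. Put $\delta_k=4^{T-k}\mu\epsilon/2$, $v_k=\mu\delta_k/(16C_1)$ and $N^{(k)}=N(v_k)+64C_1\kappa$.
> 2. Obtain $\hat g$ from Algorithm 1 with input $(\bar x_k,v_k,N^{(k)})$.
> 3. Starting from $x^0=\bar x_k$, take $q$ steps, each with a fresh component:
>    $$x^{l+1}=x^l-\gamma\big(\nabla f_i(x^l)-\nabla f_i(\bar x_k)+\hat g\big).$$
> 4. Put $\bar x_{k+1}=q^{-1}\sum_{l<q}x^l$.
>
> Return $\bar x_T$.

## 4. Convergence Results

The three options are analyzed under the following respective assumptions.

- **(a)** The problem is in $\mathcal P_p$.
- **(b)** The problem is in $\mathcal P_2$, the losses are nonnegative, and $2Lf(x^*)\le G^2$.
- **(c)** The problem is in $\mathcal P_2$.

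### 4.1 Accuracy and Cost of One Gradient

**Theorem 5** *There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge\max\{1,N(v)\}$ and $s^2=2L(f(x)-f(x^*))$. Under the assumption of the chosen option, Algorithm 1 satisfies*
$$\mathbb E\|\hat g-\nabla f(x)\|^2\le C_1\left(v+\frac{s^2}N\right),$$
*and its expected number of partial derivatives is at most*
$$C_1\left(\frac{\tau^2}v+dN\right)\left(1+\frac{s^2}{Nv}\right).$$
*Options (a), (b) and (c) use respectively $0$, $\mathcal O(\sigma^2/v)$ and $\mathcal O((\sigma^2/v)\log(2+\sigma^2/v))$ loss values.*

The quantity $s^2$ accounts for the additional noise away from the optimum. That noise needs neither spectral decay nor higher moments.

### 4.2 Complexity under the Strongly Convex Assumption

**Theorem 6** *Let $v=\mu^2\epsilon$ and $\ell_j=\log_2(1+\lambda_j/v)$. Under the assumption of the chosen option, Algorithm 2 is $\epsilon$-accurate and uses*
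$$\mathcal O\left(\frac{\tau^2}{v}+d\bar N+d\kappa\log\Big(2+\frac{\kappa D^2}\epsilon\Big)\right)$$
*partial derivatives in expectation. Here $\bar N$ is $N_p(v)$ for (a), $N_\infty(v)$ for (b), and $\sum_j(\ell_j+\ell_j^2)$ for (c). The numbers of loss values obey the bounds of Theorem 5 with this $v$.*

If the eigenvectors of $\Sigma$ were known, their spans could serve as the $V_r$, and the same proof would remove the term $d\bar N$. This term is therefore the price of not knowing the noise directions.

## 5. Lower Bounds

### 5.1 Lower Bound for Partial Derivatives

**Theorem 7** *Let $p\in[2,\infty]$, $D\ge\sigma/\mu$ and $v=\mu^2\epsilon\le c\sigma^2$. Every algorithm that uses only partial-derivative queries and is $\epsilon$-accurate on $\mathcal P_p$ has cost at least*
$$c\left(\frac{\tau^2}v+dN_p(v)\right).$$
*This holds already for components of the form $\frac\mu2\|x-\xi_i/\mu\|^2$.*

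Theorem 6(a) matches this bound up to its last term. Since $N_p(v)\ge\sigma/\sqrt v$ by (2) below, that term is negligible for small $\epsilon$.

For $p=2$ we have $N_2(v)=\sigma^2/v$. Thus no amount of spectral decay removes the product $d/\epsilon$ when only partial derivatives are read. When $L=\mu$, the hard instances also satisfy assumption (b). On them, one loss value per pooled sample replaces $N_2$ by $N_\infty$.

### 5.2 Lower Bound with Loss Values

**Theorem 8** *Let $D\ge\sigma/\mu$, $v=\mu^2\epsilon$ and $k=k(14400v)\ge1$. Every algorithm that is $\epsilon$-accurate on $\mathcal P_2$, using both kinds of queries, has cost at least $c(\tau^2/v+dk)$.*

**Corollary 9** *Fix $a>2$, $p$, $\mu$, $L$, $G$ and $D$, with $G^2\ge\sum_{j\ge1}j^{-a}$ and $D\ge G/\mu$. Let $\lambda_j=j^{-a}$. The following hold for all $d$ and all sufficiently small $\epsilon$, with constants and threshold depending only on the fixed parameters.*

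1. *With partial derivatives alone, the minimax cost on $\mathcal P_p$ is $\Theta(\epsilon^{-1}+d\epsilon^{-\alpha})$. Here $\alpha=(ap-2)/(2ap-2a-p)$, which is read as $a/(2a-1)$ for $p=\infty$.*
2. *With both kinds of queries, the minimax cost on $\mathcal P_2$ is $\Omega(\epsilon^{-1}+d\epsilon^{-1/a})$ and $\mathcal O(\epsilon^{-1}\log(1/\epsilon)+d\epsilon^{-1/a})$.*

Faster decay widens the separation. For bounded noise of rank one, with the other parameters fixed, partial derivatives alone cost $\Theta(\epsilon^{-1}+d\epsilon^{-1/2})$. Option (c) costs $\mathcal O(\epsilon^{-1}\log(1/\epsilon)+d\log^2(1/\epsilon))$.

## 6. Conclusions and Discussions

The two ingredients of GGD have separate roles. Reading parts of gradients lets a method exploit spectral decay. Loss values let it find rare samples that would otherwise hide a noise direction. Under finite variance alone, reading parts of gradients cannot improve on $d/\epsilon$ without the loss values. For a flat spectrum, $\tau^2=d\sigma^2$, and Theorem 8 shows that the two together cannot improve on it either.

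These are query bounds. They do not charge for linear algebra, and they imply no speedup when backpropagation makes a whole gradient as cheap as one coordinate. Our algorithms also need the bounds $\lambda_j$.

Three questions remain open here. We have not matched Theorem 8 for every spectrum. We have not shown option (b) to be optimal among methods that use one loss value per sample. Finally, we have not treated general convex or non-convex objectives.

## Appendix A. Proofs for Sections 3 and 4

We first record four properties of the critical pilot size:
$$\begin{gathered}\varphi(v)\le vN_p(v),\qquad N_p(4v)\le\tfrac12N_p(v),\\ N_p(v/h)\le hN_p(v)\ \ (h\ge1),\qquad N_p(v)\ge\sigma/\sqrt v\ \ (v\le\sigma^2).\end{gathered}\tag{2}$$
Let $N=N_p(v)$. Then $Nv\le\sigma^2\le G^2$, so $t_p(N)\ge G^2/N\ge v$, which gives the first property. Replacing $(N,v)$ by $(N/2,4v)$ at most doubles the left side of (1) and doubles the right side. Replacing it by $(hN,v/h)$ does not increase the left side and preserves the right side. These give the next two properties. Finally, for $N'=\sigma/\sqrt v\ge1$ we have $t_p(N')\ge G^2/N'$, and hence $\varphi(t_p(N'))\ge\sigma^2/N'=N'v$.

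We also use two standard consequences of smoothness and convexity (see Johnson and Zhang, 2013, for the first):
$$\mathbb E\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L(f(x)-f(x^*)),\tag{3}$$
and $\|\nabla f_i(x)\|^2\le2Lf_i(x)$ when $f_i\ge0$.

### A.1 Proof of Lemma 4

Let $B=P^2$. Differentiating the expansion $\det(B+tI)=\sum_St^{d-|S|}\det B_{SS}$ in the entries of $B$ gives
$$(B+tI)^{-1}=\sum_{S\ne\emptyset}\frac{t^{d-|S|}\det B_{SS}}{\det(B+tI)}M_S\qquad(t>0).$$
This is Theorem 1 of Mutný et al. (2020). Since $P^{-1}=\frac2\pi\int_0^\infty(B+z^2I)^{-1}dz$, we obtain
$$\sum_S\omega_SM_S=P^{-1}.$$
Each $\omega_S$ is finite because $|S|\ge1$. The formula for the mean follows at once.

Next, $M_SBM_S=M_S$ and $\operatorname{tr}(M_SB)=|S|$. The total variance of the compound Poisson sum is therefore
$$\sum_S\omega_S\frac1b\sum_i\|PM_Sg_i\|^2=\frac1b\sum_ig_i^\top P^{-1}g_i.$$
Its expected cost is $\sum_S\omega_S|S|=\operatorname{tr}(P^{-1}B)=\operatorname{tr}P$. ∎

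### A.2 Proof of Theorem 5

Put
$$A=\frac1b\sum_ig_ig_i^\top,\qquad e_r=\frac1b\sum_i\operatorname{dist}(g_i,V_r)^2.$$
By (3), $g_i=u_i+\Delta_i$ with $u_i=\nabla f_i(x^*)$ and $\mathbb E\|\Delta_i\|^2\le s^2$. Hence
$$\mathbb Ee_0\le2(\sigma^2+s^2)=2(\varphi(t_0)+s^2).$$
The pool mean thus has mean squared error at most $2v+2s^2/N$. By Lemma 4, it remains to bound $\mathbb E\operatorname{tr}(P^{-1}A)$, $\mathbb E\operatorname{tr}P$ and the cost of the pilot.

If $J=0$, then $\sigma^2\le Nv$, $P=NI$ and there is no pilot, so the theorem holds. This covers option (a) with $p=2$.

Assume now that $J\ge1$. By the minimality of $J$,
$$\varphi(t)\le Nv\ \Longrightarrow\ t_J>t/4,\qquad\text{and}\qquad \varphi(t_r)>Nv/4\quad(r\le J).\tag{4}$$
The implication applies to the following values of $t$.

- It applies to $t=(Nv/\tau)^2$, because $\varphi(t)\le\tau\sqrt t$.
- It applies to $t=v$, by (2) in options (a) and (b), and by $\log_2(1+z)\ge\min\{z,1\}$ in option (c).
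- It applies to $t=t_p(N)$ in option (a) and to $t=G^2/N$ in option (b), by (1).

Let $\operatorname{tail}_k(A)$ be the sum of all but the $k$ largest eigenvalues of $A$. Projecting away from the top $k$ eigenvectors of $\Sigma$ shows that
$$\mathbb E\operatorname{tail}_k(A)\le2\sum_{j>k}\lambda_j+2s^2.\tag{5}$$

**Lemma 10** *In each option, the pilot reads $\mathcal O(N+s^2/v)$ whole gradients in expectation. Moreover, for $1\le r\le J$,*
$$\mathbb Ee_r\le C(\varphi(t_r)+s^2),\qquad \mathbb E[\dim V_r-\dim V_{r-1}]\le C\,\frac{\varphi(t_r)+s^2}{t_r}.$$

**Proof for options (a) and (b).** We use an exchangeability argument of the kind used for ridge regression by Mourtada and Rosasco (2022).

Condition on the pool. If $K=0$, all $g_i$ vanish and there is nothing to bound. Otherwise, a pilot vector $y$ satisfies $\|y\|^2\le\rho\le Kt_J$ and $\mathbb Eyy^\top\preceq A$, with equality of these matrices in option (b).

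Fix $t=t_r$ and let $\Psi(B)=\operatorname{tr}(B(B+tI)^{-1})$. On positive semidefinite matrices, $\Psi$ is increasing and concave, with $\Psi(0)=0$. Since $\dim V_r\le2\Psi(\hat A)$, we get $\mathbb E\dim V_r\le2\Psi(A)$.

Let $y$ be one more independent pilot vector, and put $\hat A_+=\hat A+yy^\top/K$. Then $\hat A_++tI\preceq2(\hat A+tI)$, and so
$$\operatorname{dist}(y,V_r)^2\le2t\,y^\top(\hat A+tI)^{-1}y\le4t\,y^\top(\hat A_++tI)^{-1}y.$$
The $K+1$ pilot vectors are exchangeable. Therefore
$$\mathbb E\operatorname{dist}(y,V_r)^2\le4t\frac K{K+1}\mathbb E\Psi(\hat A_+)\le4t\frac K{K+1}\Psi\Big(\frac{K+1}KA\Big)\le4t\Psi(A).$$

Now average over the pool. By (5),
$$t\,\mathbb E\Psi(A)\le t\,k(t)+\mathbb E\operatorname{tail}_{k(t)}(A)\le2\varphi(t)+2s^2.$$
This proves the dimension bound in both options, and the bound on $e_r$ in option (b).

In option (a), projection moves $g_i$ by at most $(\|u_i\|-\sqrt\rho)_++\|\Delta_i\|$. For finite $p$,
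$$\mathbb E(\|u_i\|-\sqrt\rho)_+^2\le G^p\rho^{-(p-2)/2}=Nv,$$
and for $p=\infty$ the left side is zero. Hence
$$\mathbb Ee_r\le2\,\mathbb E\operatorname{dist}(y,V_r)^2+4Nv+4s^2,$$
and (4) absorbs the term $Nv$.

Finally, (4) gives $K\le4N+1$ in option (a). In option (b), $\mathbb E\rho=2Lf(x)\le G^2+s^2$, so $\mathbb EK\le1+4N+4s^2/v$.

**Proof for option (c).** We adapt the adaptive sampling argument of Deshpande et al. (2006) to noisy scores.

Condition on the pool and on $V_{r-1}$, which we may assume is not $\mathbb R^d$. Let $\Pi$ be the projector onto $V_{r-1}$, and put $z_i=(I-\Pi)g_i$. By smoothness, each difference quotient is within $\sqrt v$ of $\langle z_i,w_l\rangle$. Write $\sum_l\langle z_i,w_l\rangle^2=\|z_i\|^2Y_i$, where $Y_i$ is chi-squared with five degrees of freedom. Then
$$\|z_i\|^2Y_i\le10\chi_i,\qquad \chi_i\le11v+2\|z_i\|^2Y_i.$$
We have $\mathbb EY_i^{-2}=1/3$ and $\mathbb EY_i^2=35$. The Cauchy–Schwarz and Minkowski inequalities give
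$$\mathbb E\frac{\|z_i\|^2\bar\chi}{\chi_i}\le\frac{10}{\sqrt3}\big(11v+2\sqrt{35}\,e_{r-1}\big)\le70(v+e_{r-1}).\tag{6}$$

Let $k=k(t_r)\ge1$, $K=560k$ and $X=b^{-1/2}[g_1,\dots,g_b]$. Choose a matrix $W$ with at most $k$ orthonormal columns such that $\|X-XWW^\top\|_F^2=\operatorname{tail}_k(A)$. Denote its rows by $W_i$. For the sampled indices $i_1,\dots,i_K$, set
$$Z=\Pi XW+\frac1K\sum_{l=1}^K\frac{b\bar\chi}{\chi_{i_l}}\,\frac{z_{i_l}}{\sqrt b}\,W_{i_l}.$$
The columns of $Z$ lie in $V_r$, so
$$e_r\le\|X-ZW^\top\|_F^2=\operatorname{tail}_k(A)+\|Z-XW\|_F^2.$$
Given the scores, $Z$ has mean $XW$ and total variance at most
$$\frac1K\sum_i\|W_i\|^2\frac{\|z_i\|^2\bar\chi}{\chi_i}.$$
Using $\sum_i\|W_i\|^2\le k$, (5) and (6), we obtain
$$\mathbb Ee_r\le2\varphi(t_r)+2s^2+\tfrac18(v+\mathbb Ee_{r-1}).$$
For $k=0$ this follows directly from (5). We have $\varphi(t_{r-1})\le4\varphi(t_r)$, and $v\le4\varphi(t_r)$ by (4). Induction now gives $\mathbb Ee_r\le5(\varphi(t_r)+s^2)$.

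The dimension grows by at most $560k(t_r)\le560\varphi(t_r)/t_r$ in round $r$. Since $t_J>v/4$, each $\lambda_j$ is counted $\mathcal O(\log_2(1+\lambda_j/v))$ times in $\sum_{r\le J}k(t_r)$. The pilot therefore reads $\mathcal O(N)$ gradients. ∎

We return to the theorem. Summing two geometric series for each $j$ gives
$$\sum_{r\ge0}\frac{\varphi(t_r)}{\sqrt{t_r}}=\sum_j\sum_{r\ge0}\min\Big\{\frac{\lambda_j}{\sqrt{t_r}},\sqrt{t_r}\Big\}\le4\tau.\tag{7}$$
By (4), $\sqrt{t_J}>Nv/(2\tau)$, so $p_1>\dots>p_J>N$. Lemma 10 and (7) yield
$$\mathbb E\operatorname{tr}P\le dN+\frac{C\tau}v\sum_{r=1}^J\frac{\varphi(t_r)+s^2}{\sqrt{t_r}}\le dN+\frac{C\tau^2}v\Big(1+\frac{s^2}{Nv}\Big).$$
Adding the cost of the pilot proves the bound on partial derivatives.

Put $p_{J+1}=N$ and $1/p_0=0$. Summation by parts gives
$$\operatorname{tr}(P^{-1}A)=\sum_{r=0}^Je_r\Big(\frac1{p_{r+1}}-\frac1{p_r}\Big).$$
The coefficients are nonnegative and sum to $1/N$. Consequently,
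$$\mathbb E\operatorname{tr}(P^{-1}A)\le C\left(\frac v\tau\sum_{r<J}\frac{\varphi(t_r)}{\sqrt{t_r}}+\frac{\varphi(t_J)}N+\frac{s^2}N\right)\le C\Big(5v+\frac{s^2}N\Big).$$

Lastly, $J\ge1$ implies $N<\sigma^2/v$, so $b\le3\sigma^2/v$. Also $J\le1+\log_4(\sigma^2/v)$ by (4). Option (b) uses $b$ loss values, and option (c) uses at most $(5J+1)b$. ∎

### A.3 Proof of Theorem 6

Write $F=f-f(x^*)$. Fix an epoch, and condition on $\bar x=\bar x_k$ and $e=\hat g-\nabla f(\bar x)$. By (3),
$$\mathbb E\|\nabla f_i(x)-\nabla f_i(\bar x)+\nabla f(\bar x)\|^2\le4L(F(x)+F(\bar x)).$$
Strong convexity and Young's inequality give
$$\langle\nabla f(x)+e,\,x-x^*\rangle\ge F(x)-\frac{\|e\|^2}{2\mu}.$$
With $\gamma=1/(256L)$, one inner step therefore satisfies
$$\mathbb E\big[\|x^{l+1}-x^*\|^2\mid x^l\big]\le\|x^l-x^*\|^2-\gamma F(x^l)+8\gamma^2LF(\bar x)+\frac{2\gamma}\mu\|e\|^2.$$
Sum over $l$, and use convexity together with $\|\bar x-x^*\|^2\le2F(\bar x)/\mu$. This gives
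$$\mathbb EF(\bar x_{k+1})\le\Big(\frac2{\mu\gamma q}+8\gamma L\Big)F(\bar x)+\frac2\mu\|e\|^2\le\frac{F(\bar x)}{16}+\frac2\mu\|e\|^2.$$
Now take total expectations. By Theorem 5 and $N^{(k)}\ge64C_1\kappa$,
$$\mathbb EF(\bar x_{k+1})\le\tfrac18\mathbb EF(\bar x_k)+\tfrac18\delta_k.$$
Since $F(0)\le LD^2/2\le\delta_0$, induction gives $\mathbb EF(\bar x_k)\le\delta_k$. Hence $\mathbb E\|\bar x_T-x^*\|^2\le2\delta_T/\mu=\epsilon$.

In epoch $k$ we have $\mathbb Es^2\le2L\delta_k\le N^{(k)}v_k$. Including its inner loop, the epoch therefore costs
$$\mathcal O\big(\tau^2/v_k+dN(v_k)+d\kappa\big)$$
partial derivatives in expectation. The $v_k$ decrease by factors of four down to $v/(8C_1)$.

In options (a) and (b), (2) gives $\sum_kN(v_k)=\mathcal O(N(v))$. In option (c), we use
$$\sum_{i\ge0}\log_2(1+4^{-i}z)=\mathcal O\big(\log_2(1+z)+\log_2^2(1+z)\big)\qquad(z\ge0).$$
The terms $\tau^2/v_k$ and the loss counts sum geometrically. ∎

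## Appendix B. Proofs for Section 5

Every hard instance has $\nabla f_i(x)=\mu x-\xi_i$ for independent copies $\xi_i$ of a random vector $\xi$. With $\theta=\mathbb E\xi$, we have
$$x^*=\theta/\mu,\qquad \nabla f_i(x^*)=\theta-\xi_i.$$
An $\epsilon$-accurate algorithm thus gives an estimate $\hat\theta=\mu\hat x$ with $\mathbb E\|\hat\theta-\theta\|^2\le v$. A partial-derivative query reveals one entry of one $\xi_i$. The condition $\|x^*\|\le D$ holds whenever $\|\theta\|\le\sigma$. Let $Q$ be the cost of the algorithm, which we may assume is finite.

### B.1 Proof of Theorem 7

**Construction.** Let $N=N_p(v)$. By (2), a small enough $c$ ensures $N\ge6400$. Put
$$m=\lceil d/2\rceil,\qquad w_j=\min\{\lambda_j,t_p(N)\},\qquad W=\sum_{j\le m}w_j.$$
The $w_j$ are nonincreasing, so (1) gives $Nv/2\le W\le Nv\le\sigma^2$.

Assign to each *type* $j\le m$ its own block of
$$h_j=1+\lfloor dw_j/(2W)\rfloor$$
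coordinates. The blocks can be disjoint, because $\sum_jh_j\le m+\lfloor d/2\rfloor=d$. For each type, choose independently a uniform position $I_j$ in its block and a uniform sign $\eta_j$. These hidden choices specify the instance.

Put $M=\lfloor N/400\rfloor$, $\beta=1/(2M)$ and $a_j=\frac15\sqrt{w_j/\beta}$. Divide the types into consecutive groups of $M$, the last possibly smaller. To draw $\xi$, select at most one type from each group, independently across groups, so that every type has probability $\beta$. For each selected type $j$, set $\xi_{I_j}=\eta_ja_j$. All other entries are zero. Then
$$\|\theta\|^2=\sum_j\beta^2a_j^2=\frac W{50M}\in[4v,\sigma^2].\tag{8}$$

**Membership in $\mathcal P_p$.** Groups are independent, and types within a group exclude each other. The covariance is therefore dominated by the diagonal matrix with entry $\beta a_j^2=w_j/25$ at position $I_j$. This gives the eigenvalue condition.

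In each group after the first, the largest $a_j^2$ is at most the average over the preceding group. These groups together therefore contribute a vector of squared norm at most
$$\frac1M\sum_ja_j^2=\frac{2W}{25}\le\frac{2G^2}{25}.$$

The first group contributes a vector whose norm has $L^p$ norm at most $G/5$. For $p=2$, this follows from $W\le G^2$. For $p>2$ we have $a_1^2\le Nt_p(N)/25$, which settles $p=\infty$. For finite $p>2$ it gives
$$\sum_j\beta a_j^p\le\frac W{25}\,a_1^{p-2}\le5^{-p}Nv\,(Nt_p(N))^{(p-2)/2}=(G/5)^p.$$
Thus $\|\xi-\theta\|$ has $L^p$ norm at most $2(1+\sqrt2)G/5\le G$.

**The cost of finding a type.** All probabilities below include the hidden choices. Let $Q_j$ be the number of queries in block $j$. Call $j$ *found* if one of these queries reveals a nonzero entry.

Consider a modified run in which block $j$ of every sample is set to zero. It agrees with the true run until $j$ is found. Condition on the algorithm's randomness, on the hidden choices for the other types, and on which other types each sample contains. This fixes all queries of the modified run.

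Under this conditioning, $I_j$ is still uniform in its block. Independently of $I_j$, each sample contains type $j$ with probability at most
$$\frac{\beta}{1-(M-1)\beta}\le2\beta.$$
Each fixed query in the block therefore hits a nonzero entry with probability at most $2\beta/h_j$. A union bound over the first $\lfloor h_j/(8\beta)\rfloor$ such queries, followed by Markov's inequality, gives
$$\mathbb P(j\text{ is found})\le\frac14+\frac{8\beta\,\mathbb EQ_j}{h_j}.$$

If $j$ is not found, reversing $\eta_j$ leaves the run unchanged. Averaged over the two signs, the squared error in coordinate $I_j$ is then at least $\beta^2a_j^2=\|\theta\|^2w_j/W$. Since $w_j/(Wh_j)\le2/d$,
$$v\ge\|\theta\|^2\sum_{j\le m}\frac{w_j}W\left(\frac34-\frac{8\beta\,\mathbb EQ_j}{h_j}\right)\ge\|\theta\|^2\left(\frac34-\frac{16\beta Q}d\right).$$
By (8), this forces
$$Q\ge dM/16.\tag{9}$$
In particular, $Q\ge cdN$ and $Q\ge d$.

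**The remaining term.** Draw $\pi_1,\dots,\pi_d$ independently and uniformly from $[0,1]$. Let the entries of $\xi$ be independent, with $\xi_j=\sqrt{\lambda_j}B_j$ and $B_j\sim\mathrm{Bernoulli}(\pi_j)$. Every such instance lies in $\mathcal P_\infty\subseteq\mathcal P_p$.

Let a query reveal the Bernoulli variable itself, and let $Q_j$ now count the distinct entries read in coordinate $j$. Adaptive selection and stopping do not change the form of the likelihood. The posterior of $\pi_j$ is therefore a beta distribution, with some mean $\hat\pi_j$ and with variance $\hat\pi_j(1-\hat\pi_j)/(Q_j+3)$. Hence
$$v\ge\mathbb E\sum_j\frac{\lambda_j\hat\pi_j(1-\hat\pi_j)}{Q_j+3}.$$
Jensen's inequality gives
$$\mathbb E\sqrt{\hat\pi_j(1-\hat\pi_j)}\ge\int_0^1\sqrt{z(1-z)}\,dz>\frac13.$$
By the Cauchy–Schwarz inequality, $v(Q+3d)\ge\tau^2/9$. Since $Q\ge d$, we get $Q\ge\tau^2/(36v)$. Together with (9), this proves the theorem. ∎

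### B.2 Proof of Theorem 8

Take $f_i(x)=\frac\mu2\|x\|^2-\langle\xi_i,x\rangle$. A query of either kind then reveals one linear functional of one $\xi_i$. We use two Gaussian priors, each of which produces a member of $\mathcal P_2$ with probability at least $0.99$.

Stop the algorithm, with output zero, if it attempts more than $100Q$ queries. By Markov's inequality, under either prior,
$$\mathbb P(\|\hat\theta-\theta\|^2>100v)\le0.03.\tag{10}$$
After adaptive linear measurements, the posterior is the Gaussian prior conditioned on the observed linear equations. This follows by induction on the number of measurements.

Every Gaussian vector $Y$, centered or not, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(\|Y\|^2>\tfrac12\mathbb E\|Y\|^2\big)\ge\tfrac1{12}.$$
In view of (10), any deterministic lower bound on the trace of the posterior covariance of $\theta$ must be smaller than $200v$.

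**First prior.** Draw $z_1,\dots,z_k$ independently from $\mathcal N(0,(400kv/d)I)$, and let $\xi$ be uniform on these vectors.

A standard Gaussian $d\times k$ matrix has operator norm at most $\sqrt d+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). With $t=4$, this bound is at most $6\sqrt d$. So with probability at least $0.99$, the matrix $k^{-1}\sum_lz_lz_l^\top$ has norm at most $14400v<\lambda_k$. It has rank at most $k$ and dominates both $\Sigma$ and $\theta\theta^\top$. The instance then belongs to $\mathcal P_2$.

Tell the algorithm, at no cost, which index $l$ each sample carries. Suppose its measurements of $z_l$ span a space of dimension $Q_l$. The posterior covariance of $\theta=k^{-1}\sum_lz_l$ then has trace
$$\frac1{k^2}\sum_l\frac{400kv}d(d-Q_l)\ge400v\left(1-\frac{100Q}{kd}\right).$$
It follows that $Q\ge kd/200$.

**Second prior.** Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $\xi_i=\Lambda^{1/2}(\vartheta+\zeta_i)$. Here $\vartheta\sim\mathcal N(0,I/100)$, and the $\zeta_i$ are independent standard Gaussian vectors. Then $\Sigma=\Lambda$ and $\theta=\Lambda^{1/2}\vartheta$. By Markov's inequality, $\|\theta\|\le\sigma$ with probability at least $0.99$.

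Let $\Pi_i$ project onto the span of the functionals of $\vartheta+\zeta_i$ that have been measured. The posterior precision of $\vartheta$ is $H=100I+\sum_i\Pi_i$, so $\operatorname{tr}H\le100(d+Q)$. By the Cauchy–Schwarz inequality, the posterior covariance of $\theta$ has trace
$$\operatorname{tr}(\Lambda H^{-1})\ge\frac{\tau^2}{\operatorname{tr}H}\ge\frac{\tau^2}{100(d+Q)}.$$
Thus $d+Q\ge\tau^2/(20000v)$. The first prior gave $d\le200Q$, which completes the proof. ∎

### B.3 Proof of Corollary 9

Constants may now depend on the fixed parameters. Since $a>2$, both $\sigma$ and $\tau$ are $\Theta(1)$, uniformly in $d$. For $t\le1$ we have $\varphi(t)=\mathcal O(t^{1-1/a})$, and the reverse bound holds when $t\ge d^{-a}$.

**Part 1.** For $p=2$ we have $N_2(v)=\sigma^2/v$ and $\alpha=1$.

For $p>2$, put $N^\circ=v^{-\alpha}$ and $t^\circ=t_p(N^\circ)$. Then $t^\circ=\Theta(v^{(p\alpha-2)/(p-2)})$, where the exponent is read as $\alpha$ for $p=\infty$. The stated $\alpha$ solves
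$$\Big(1-\frac1a\Big)\frac{p\alpha-2}{p-2}=1-\alpha.$$
Therefore $(t^\circ)^{1-1/a}=\Theta(N^\circ v)$, and $t^\circ\le1$ for small $v$.

Monotonicity in (1) gives $N_p(v)=\mathcal O(N^\circ)$. It also gives $N_p(v)=\Omega(N^\circ)$ when $t^\circ\ge d^{-a}$. If instead $t^\circ<d^{-a}$, then
$$dN^\circ=\mathcal O\big((t^\circ)^{1-2/a}/v\big)=\mathcal O(1/v).$$
In all cases,
$$1/v+dN_p(v)=\Theta(1/v+dv^{-\alpha}).$$
Theorems 6(a) and 7 now give the claim, since the logarithmic term is absorbed.

**Part 2.** Comparison with an integral gives $\sum_j(\ell_j+\ell_j^2)=\mathcal O(v^{-1/a})$, so Theorem 6(c) yields the upper bound.

For small $v$, we have $k(14400v)=\Theta(\min\{d,v^{-1/a}\})$. If $d<v^{-1/a}$, then $dv^{-1/a}\le1/v$. Theorem 8 therefore yields the lower bound for every $d$. ∎
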